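# Sharp Detection Rates for Robust Marginal Tests in Multiple Predictive Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Li and Fan (2024) show that IVX statistics are displaced and have inflated variance, increasingly so as the number $K$ of persistent predictors grows. We ask what cost every robust procedure must pay. We consider tests of one slope that keep their level, at the given sample size $T$, for all predetermined predictors and all errors with conditional variance at most one. Power is evaluated when the predictors are standard Gaussian random walks whose innovations have correlation vector $\gamma$ with a standard normal error. For $T$ at least a constant multiple of $K^2$, the smallest detectable positive value of the first slope has exact order
$$\frac KT\Big(\gamma_1+\sqrt{|\gamma|^2+K^{-1/3}}\Big),$$
whatever the values of the other slopes. This is $K^{5/6}/T$ under strict exogeneity, where least squares achieves $K^{1/2}/T$. If only the tested predictor is endogenous, with a fixed correlation, it is $K^{2/3}/T$ on one side of the null and $K/T$ on the other. A sample splitting test attains the rate without knowing $\gamma$, provided the slope vector lies in a prespecified subspace of bounded dimension. Its level does not depend on that proviso.

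## 1 Introduction

A recurring question in empirical finance is whether one variable forecasts returns after several others are controlled for. The predictors are persistent and respond to past shocks, so the least squares $t$-ratio is unreliable. The usual remedy is IVX (Phillips and Lee, 2013; Kostakis, Magdalinos and Stamatogiannis, 2015).

Liao, Li and Fan (2024), henceforth LLF, identify two IVX distortions that accumulate with the number of predictors. The **displacement effect** shifts the statistic in proportion to $(K+1)\gamma$. The **variance enlargement effect** widens its distribution. LLF reduce both by correcting a split-sample statistic. Their theory is pointwise, keeps $K$ fixed, and gives power against slopes of order $T^{-(1+\delta)/2}$, where $\delta<1$.

These results describe one family of statistics. We study how far any test can improve on them, in both $T$ and $K$, if its size is to be controlled uniformly over the dynamics of the predictors.

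### 1.1 Main Results and Contributions

Define
$$b_K(\gamma)=K\Big(\gamma_1+\sqrt{|\gamma|^2+K^{-1/3}}\Big).\tag{1}$$
Under the conditions in the abstract, the detection boundary against $\beta_1>0$ is $b_K(\gamma)/T$, up to constants. Against $\beta_1<0$ it is $b_K(-\gamma)/T$. Three cases show the range of behavior.

| Correlation between error and predictor innovations | Order of $b_K(\gamma)$ |
|---|---|
| $\lvert\gamma\rvert\le K^{-1/6}$, including strict exogeneity | $K^{5/6}$ |
| $\gamma_1\ge0$ and $\lvert\gamma\rvert\ge K^{-1/6}$ | $K\lvert\gamma\rvert$ |
| $\gamma=(\gamma_1,0,\dots,0)^\top$ and $\gamma_1\le-K^{-1/6}$ | $K^{2/3}/\lvert\gamma_1\rvert$ |

The paper makes three contributions.

1. We prove a lower bound for all valid tests at every Gaussian random walk design (Theorem 1). It applies even to a test built for the exact alternative. For tests invariant to the location of the response, it also holds when size is required only over the model of LLF with standard normal errors (Corollary 1).
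2. We construct a test with finite-sample level that matches the bound when the slope vector lies in a prespecified subspace of bounded dimension (Theorem 2). It applies the IVX filter to residuals instead of predictors.
3. We find the optimal order of the length of a robust confidence interval at these designs, $(K|\gamma|+K^{5/6})/T$ (Corollary 2). An oracle who knows the law of the predictors achieves $\sqrt K/T$. Robustness therefore enlarges the squared length by a factor of order at least $K|\gamma|^2+K^{2/3}$, which diverges even when $\gamma=0$.

The results concern rates, and the constants are not optimized. Power is studied only at exact unit roots with Gaussian innovations. The new test needs a known bound on the conditional error variance, so it does not cover the GARCH errors that LLF allow.

### 1.2 Brief Literature Review

Higher-order IVX distortions are studied by Hosseinkouchack and Demetrescu (2021) and LLF. Jansson and Moreira (2006) and Elliott, Müller and Watson (2015) derive power bounds with one autoregressive predictor. Holberg and Ditlevsen (2023) give uniformly valid inference in autoregressions of fixed dimension. Campbell and Dufour (1995) give exact tests under general feedback. Mikusheva and Sølvsten (2023) analyze and correct the bias of least squares with many predetermined regressors and finitely many periods of feedback.

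The closest lower bounds come from adaptive linear regression. Khamaru et al. (2021) construct a data collection rule under which the mean squared error for one coefficient is inflated by a factor $K\log T$; see also Lin et al. (2023). Projecting the self-normalized ellipsoid of Abbasi-Yadkori, Pál and Szepesvári (2011) matches this worst case up to logarithms. At random walk designs that method gives the rate $K/T$, again up to logarithms. Our lower bound holds at the ordinary random walk design itself, including the strictly exogenous one. Our upper bound shows that the rate $K/T$ can be improved there by a power of $K$. To our knowledge, the boundary (1) is new.

We borrow several devices. Feedback that is invisible after averaging over a hidden parameter is the informed trader's strategy in Kyle (1985). Lemma 1 is a standard enlargement of filtration (Jacod, 1985), in the form familiar from stochastic localization (Eldan, 2013). The pilot fit follows the split-sample idea of Wasserman, Ramdas and Balakrishnan (2020). The rare large values used for Corollary 1 go back to Bahadur and Savage (1956).

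Section 2 gives the model and the lower bound, Section 3 the test, and Section 4 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_1$ for the first unit vector, and TV for total variation distance. The relation $a\lesssim b$ means $a\le Cb$. Constants are universal unless stated otherwise.

## 2 Marginal Tests and the Lower Bound

We observe $(y_t,x_t)_{t=1}^T$, with $x_t\in\mathbb R^K$, $x_0=0$ and
$$y_t=\mu+x_{t-1}^\top\beta+u_t.\tag{2}$$
Put $v_t=x_t-x_{t-1}$. The hypothesis concerns $\beta_1$. The intercept and the other slopes are unrestricted. The first assumption specifies where size must be controlled, and the second where power is evaluated.

**Assumption 1.** The data are adapted to a filtration $(\mathcal F_t)$ with $E(u_t\mid\mathcal F_{t-1})=0$ and $E(u_t^2\mid\mathcal F_{t-1})\le1$.

Let $\mathcal P$ be the class of such laws. We use two subclasses, $\mathcal P^A\subset\mathcal P^G\subset\mathcal P$.

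- In $\mathcal P^G$, $u_t$ is $N(0,1)$ and independent of $\mathcal F_{t-1}$.
- In $\mathcal P^A$, in addition, $(u_t,v_t)$ is a segment of a strictly stationary, strongly mixing martingale difference sequence with positive definite conditional covariance and finite moments of all orders.

Every law in $\mathcal P^A$ belongs to the model of LLF, with exact unit roots.

**Assumption 2.** The vectors $(u_t,v_t)$ are i.i.d. centered normal, with $\operatorname{Var}(u_t)=1$, $\operatorname{Var}(v_t)=I_K$ and $E(v_tu_t)=\gamma$, where $|\gamma|\le1$. We denote this law by $P_{\mu,\beta,\gamma}$.

**Remark 1.** A general nonsingular covariance $\Sigma_{vv}$ reduces to Assumption 2 by a linear change of predictors. The boundary is then multiplied by $\{(\Sigma_{vv}^{-1})_{11}\}^{1/2}$. The vector $\gamma$ is a rotation of LLF's $\rho_{uv^*}$, and $\gamma_1$ is the correlation of $u_t$ with the part of $v_{1,t}$ orthogonal to the other innovations.

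**Theorem 1.** *Let $K\ge1$ and $T\ge K^2$. Let $\phi$ be a test, possibly randomized, whose rejection probability is at most $\alpha$ under every law in $\mathcal P^G$ with $\beta_1=0$. For all $\mu$ and $\gamma$, and every $\beta$ with $\beta_1=b/T>0$,*
$$E_{\mu,\beta,\gamma}\,\phi\le\alpha+C\{b/b_K(\gamma)\}^{1/10}.$$

**Corollary 1.** *Let $T\ge K^2$, and let $\phi$ be unchanged when a constant is added to all $y_t$. Suppose its rejection probability is at most $\alpha$ under every law in $\mathcal P^A$ with $\beta_1=0$. Then the bound of Theorem 1 holds with exponent $1/11$.*

**Remark 2.** Corollary 1 is consistent with the pointwise limit theorems of LLF. It restricts tests whose size is controlled uniformly over their model. The class $\mathcal P^A$, like that model, places no common bound on the moments of $v_t$.

### 2.1 The Least Favorable Feedback

Theorem 1 rests on a continuous-time example. A process with a large drift in the levels of many Brownian motions can be almost indistinguishable from a Brownian motion independent of them.

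**Proposition 1.** *Let $1\le L\le d$ and $0<R\le L/8$. Let $\Lambda\in\mathbb R$ and $\omega\in\mathbb R^2$ satisfy $|\Lambda|,|\omega|\le R/4$, and put $q=|2R^2/L-\Lambda|$. There exist a filtration $(\mathcal G_t)_{t\le1}$, a $\mathcal G_0$-measurable $\theta\sim N(0,R^2I_d/d)$, a $(\mathcal G_t)$-Brownian motion $W$, and a continuous adapted process $(Y,B,Z)$ in $\mathbb R\times\mathbb R^2\times\mathbb R^d$, started at zero, such that*
$$dY=(-\Lambda Y+\omega^\top B+\theta^\top Z)\,dt+dW.\tag{3}$$
*The TV distance between the law of $(Y,B,Z)$ and Wiener measure is at most*
$$C\Big(\frac Ld+\frac{R^2}{L^2}+L^{-1/4}+\frac{q^2}{R\sqrt L}\Big).\tag{4}$$

In the application, $Y$ is the cumulated residual under the alternative, $d=K-2$, and $L$ is a small multiple of $K$. The radius $R$ measures the distance between the null and alternative slopes, in units of $1/T$.

When $\gamma=0$ we have $\Lambda=0$, and the last term in (4) is $4R^3/L^{5/2}$. This produces the exponent $5/6$. When $\gamma\neq0$, the coefficient $\Lambda$ can offset $2R^2/L$ or add to it, depending on the direction of the slope difference. This produces the asymmetry in (1).

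## 3 A Test That Attains the Bound

### 3.1 A Sample Splitting Procedure

Let $T\ge K^{4/3}$, $T_0=\lfloor T/2\rfloor$ and $n=T-T_0$. Before seeing the data, choose a subspace $\mathcal S\subset\mathbb R^K$ of dimension $J$. For example, $\mathcal S$ may allow the tested predictor and a few others to have nonzero slopes.

**Algorithm 1.**

1. Fit (2) by least squares on $t\le T_0$, with the slopes restricted to $\mathcal S$. Call the estimate $(\hat\mu,\hat\beta)$. For $t>T_0$, put $\hat u_t=y_t-\hat\mu-x_{t-1}^\top\hat\beta$.
2. Set $\rho_z=1-K^{4/3}/T$ and $\chi_{T_0}=0$. For $t>T_0$, compute
$$\chi_t=\rho_z\chi_{t-1}+\hat u_t,\qquad \eta_t=(1-\rho_z)\chi_{t-1}.$$
3. For any candidate $(\mu^0,\beta^0)\in\mathbb R^{K+1}$, put $f_t=\mu^0-\hat\mu+x_{t-1}^\top(\beta^0-\hat\beta)$ and $w_t=\eta_t+f_t$. With $a=K^{-2/3}/4$, define
$$Q(\mu^0,\beta^0)=-\sum_{t>T_0}w_t(y_t-\mu^0-x_{t-1}^\top\beta^0)-a\sum_{t>T_0}w_t^2 .$$
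4. Let $\mathcal C=\{(\mu^0,\beta^0):Q(\mu^0,\beta^0)<1/(a\alpha)\}$. Reject $H_0:\beta_1\le0$ if $\mathcal C$ contains no point with $\beta_1^0\le0$.

The function $Q$ is a convex quadratic, so $\mathcal C$ is an ellipsoid, possibly empty, when the design has full rank. The series $\hat u_t-\eta_t=\chi_t-\chi_{t-1}$ is the IVX transform of the residuals. The test is invariant to the location of $y_t$.

### 3.2 Size and Power

**Theorem 2.** *(i) Under every law in $\mathcal P$, the set $\mathcal C$ contains $(\mu,\beta)$ with probability at least $1-\alpha$, whether or not $\beta\in\mathcal S$.*

*(ii) For each $\varepsilon>0$ there is $C=C(\alpha,\varepsilon,J)$ with the following property. If $T\ge CK^{4/3}$ and $\beta\in\mathcal S$, then with $P_{\mu,\beta,\gamma}$-probability at least $1-\varepsilon$ every point of $\mathcal C$ satisfies*
$$-C\,b_K(\gamma)<T(\beta_1^0-\beta_1)<C\,b_K(-\gamma).$$
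*In particular, the test has power at least $1-\varepsilon$ when $T\beta_1\ge Cb_K(\gamma)$.*

Every $\beta$ lies in a one-dimensional subspace. Theorems 1 and 2 therefore determine the order of the power envelope at every parameter value.

**Corollary 2.** *Given $\alpha,\varepsilon\in(0,1)$, there are $c,C>0$ such that the following hold for all $K\ge1$, $T\ge CK^2$ and $(\mu,\beta,\gamma)$.*

*(i) The largest power at $P_{\mu,\beta,\gamma}$ among tests of $\beta_1\le0$ with level $\alpha$ over $\mathcal P$ is at most $\alpha+\varepsilon$ if $0<T\beta_1\le cb_K(\gamma)$. It is at least $1-\varepsilon$ if $T\beta_1\ge Cb_K(\gamma)$.*

*(ii) Every interval for $\beta_1$ with coverage $1-\alpha$ over $\mathcal P$ has length at least $c(K|\gamma|+K^{5/6})/T$ with $P_{\mu,\beta,\gamma}$-probability at least $1-2\alpha-\varepsilon$. Some such interval has length at most $C(K|\gamma|+K^{5/6})/T$ with $P_{\mu,\beta,\gamma}$-probability at least $1-\varepsilon$.*

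**Remark 3.** An oracle who knows Assumption 2 and $\gamma$ can regress $y_t-\gamma^\top v_t$ on $(1,x_{t-1})$. The errors of this regression are independent of the predictors, and Lemma 2 gives a standard error of $O_p(\sqrt K/T)$. The gap from Corollary 2 is thus the price of not knowing the dynamics of the predictors.

## 4 Conclusion

The dependence on $K$ that LLF find in IVX statistics has a counterpart for every uniformly valid marginal test. At Gaussian random walk designs, endogeneity displaces the set of undetectable slopes by an amount of order $K\gamma/T$. Even without endogeneity, that set has width of order $K^{5/6}/T$. Both orders are attained by a test with finite-sample level. Sharp constants, and the boundary at other degrees of persistence, remain open.

## Appendix A: Proofs

We repeatedly use Girsanov's theorem together with Pinsker's inequality.

**(G)** Let $N$ be a Brownian motion on $[0,1]$ and let $h$ be progressive. If $\int|h|^2$ is bounded, then $N+\int h\,dt$ is a Brownian motion under a measure $\tilde P$ with $\operatorname{TV}(P,\tilde P)\le\frac12(E\int|h|^2)^{1/2}$. By stopping, the $P$-law of $N+\int h\,dt$ is within this distance of Wiener measure whenever the expectation is finite.

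**Lemma 1.** *Let $N$ be an $(\mathcal F_t)$-Brownian motion. Let $\Psi$ be a progressive matrix process with $d$ columns and $\int_0^1\|\Psi\|^2<\infty$ a.s. Put*
$$A_t=\Big(\lambda^{-1}I_d+\int_0^t\Psi^\top\Psi\Big)^{-1},\qquad m_t=\int_0^tA\Psi^\top dN,\qquad\theta=m_1+A_1^{1/2}G,$$
*where $G\sim N(0,I_d)$ is independent of $\mathcal F_1$. Then $\theta\sim N(0,\lambda I_d)$, and $N-\int\Psi(\theta-m)\,dt$ is a Brownian motion in $\mathcal G_t=\mathcal F_t\vee\sigma(\theta)$.*

*Proof.* We have $dA=-d[m]$, where $[m]$ is the matrix quadratic variation. Hence $\Phi_t=\exp(iw^\top m_t-w^\top A_tw/2)$ is a bounded martingale with $d\Phi=i\Phi\,w^\top dm$. It follows that $\theta\mid\mathcal F_t\sim N(m_t,A_t)$, and that $E\{(\theta-m_t)e^{iw^\top\theta}\mid\mathcal F_t\}=iA_tw\Phi_t$.

Stop when $\int\|\Psi\|^2$ reaches a fixed level. For $s<t$ and bounded $\mathcal F_s$-measurable $H$,
$$E\{He^{iw^\top\theta}(N_t-N_s)\}=E\Big\{H\int_s^ti\Psi Aw\,\Phi\Big\}=E\Big\{He^{iw^\top\theta}\int_s^t\Psi(\theta-m)\Big\}.$$
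So the compensated process is a $(\mathcal G_t)$-local martingale, and Lévy's theorem applies. ∎

**Lemma 2.** *Let $x_1,\dots,x_n$ be consecutive values of a standard Gaussian random walk in $\mathbb R^K$, with mean $\bar x$. Let $9K\le k<n$. With probability at least $1-e^{-k/18}$,*
$$\sum_t(x_t-\bar x)(x_t-\bar x)^\top\succeq\frac{n^2}{9\pi^2k}I_K.$$

*Proof.* Diagonalizing the second difference matrix writes the left side as $\sum_{j<n}\{4\sin^2(\pi j/2n)\}^{-1}g_jg_j^\top$, with $g_j$ i.i.d. $N(0,I_K)$. This dominates $n^2(\pi k)^{-2}\sum_{j\le k}g_jg_j^\top$. The smallest singular value of a $k\times K$ standard Gaussian matrix is at least $\sqrt k-\sqrt K-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $s=\sqrt k/3$. ∎

### Proof of Proposition 1

We may assume that $L$ exceeds a large universal constant, since otherwise the bound is trivial. Set
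$$V=R^2/L,\qquad\lambda=R^2/d,\qquad\Delta=L^{-3/4},\qquad\nu^2=q^2+R^2\Delta,\qquad\kappa=LR^2/\nu^2 .$$
Then $\lambda\le V\le R/8$, $q\le R/2$ and $L\le\kappa\le L^{7/4}$.

The plan is to split the conditional drift of $Y$ into two parts. The part $g$ is large but can hardly be predicted from $(Y,B,Z)$. The part $r$ is kept small by feedback into $Z$.

**Step 1: construction.** Let $N=(\bar W,B,Z,\xi)$ be a standard Brownian motion in $\mathbb R^{1+2+d+1}$, with filtration $(\mathcal F_t)$. Let $A$ and $m$ be as in Lemma 1. Up to a stopping time $\tau$ defined below, specify $\Psi$ by
$$\Psi^\top dN=Z\,dU+\zeta\,dZ,\qquad dU=d\bar W+V^{-1}(p\,d\xi-\omega^\top dB-m^\top dZ).$$
After $\tau$, let $\Psi^\top dN=Z\,d\bar W$. The scalar processes are defined, with $Y_0=g_0=0$, by
$$\begin{aligned}
&p=(\operatorname{tr}A-|m|^2-V^2-|\omega|^2)^{1/2},\qquad \bar p_t=p_{(t-\Delta)^+\wedge\tau},\qquad k=(\bar p^2+V^2)/(2V),\\
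&s=-\Lambda Y+\omega^\top B+m^\top Z,\qquad dY=s\,dt+d\bar W,\\
&r=(s-g)1\{t\le\tau\},\qquad dW^\circ=d\bar W+r\,dt,\qquad dg=-kg\,dt+\bar p\,d\xi-V\,dW^\circ,\\
&\zeta=\{m^\top AZ/V+\Lambda s-kg-(V+\kappa)r\}/\operatorname{tr}A .
\end{aligned}$$
Put $\ell=Z^\top AZ$. Let $\tau$ be the first time at which $p^2=R^2/2$, $\ell=2V$, $\int_0^tr^2=1$ or $t=1$. Note that $p_0^2\ge3R^2/4$.

Before $\tau$, this is a system for $(m,A,Y,g)$ with locally Lipschitz coefficients. It is solved on successive intervals of length $\Delta$, on each of which $\bar p$ is already known. It does not explode, because $m$ and $A$ are bounded and $(Y,g)$ solves a linear equation. After $\tau$ the equations are linear.

The row of $\Psi$ belonging to $\bar W$ is always $Z^\top$. By Lemma 1, $W=\bar W-\int Z^\top(\theta-m)\,dt$ is a $(\mathcal G_t)$-Brownian motion, which gives (3).

**Step 2: dynamics.** On $[0,\tau]$ we have $A\preceq\lambda I_d$ and
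$$R^2/2\le\operatorname{tr}A\le R^2,\qquad|m|\le R,\qquad|AZ|^2\le2\lambda V,\qquad L/4\le k\le L/2 .\tag{A1}$$
The bounds on $k$ hold on all of $[0,1]$. The definition of $p$ gives $d[U]=V^{-2}\operatorname{tr}A\,dt$, and $d[U,Z]=-V^{-1}m\,dt$. Also
$$dm=AZ\,dU+\zeta A\,dZ,\qquad \omega^\top dB+m^\top dZ=V\,d\bar W+p\,d\xi-V\,dU.$$
Using $dA=-d[m]$, Itô's formula yields
$$d\ell=\Big\{\operatorname{tr}A\Big(1-\frac{\ell^2}{V^2}\Big)+\frac{2\zeta\ell\,m^\top AZ}V-\zeta^2|AZ|^2\Big\}dt+2(AZ)^\top dZ\tag{A2}$$
and
$$ds=\Big(\zeta\operatorname{tr}A-\frac{m^\top AZ}V-\Lambda s\Big)dt+(V-\Lambda)\,d\bar W+p\,d\xi+(\ell-V)\,dU+\zeta(AZ)^\top dZ .$$
Subtracting $dg$ and inserting $\zeta$ gives
$$dr=-\kappa r\,dt+(2V-\Lambda)\,d\bar W+(p-\bar p)\,d\xi+(\ell-V)\,dU+\zeta(AZ)^\top dZ,\qquad r_0=0.\tag{A3}$$

**Step 3: moment bounds.** Write $\|F\|_\tau^2=E\int_0^\tau F_t^2\,dt$ and $\Theta=1+V\|\zeta\|_\tau^2$. Local martingale terms below are removed by localization.

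Itô's formula for $g^2$ gives $\frac L2\|g\|_\tau^2\le2V\|g\|_\tau\|r\|_\tau+R^2$. Hence $\|g\|_\tau^2\le4V+\|r\|_\tau^2$. By (A1), $|\zeta|\lesssim R^{-2}(R+L|g|+\kappa|r|)$. Therefore
$$\Theta\lesssim1+\frac{\kappa^2\|r\|_\tau^2}{LR^2}.\tag{A4}$$
In particular $\Theta$ is finite, because $\|r\|_\tau\le1$.

Next let $F(\ell)$ be either $(\ell-V)^2$ or $\{(\ell-V)^+\}^2$, and apply (A2). By (A1), the first drift term contributes at most $-LF$ to the drift of $F(\ell)$. The other two contribute at most
$$2\sqrt F\,\big(4|\zeta|R\sqrt{2\lambda V}+2\lambda V\zeta^2\big)\le\tfrac L2F+C\lambda V^2\zeta^2,$$
where we used $F\le V^2$. The second-order term is at most $8\lambda V$. Thus
$$EF(\ell_\tau)+\frac L2E\int_0^\tau F(\ell)\,dt\le F(0)+C\lambda V\Theta.$$
The two choices of $F$ give
$$\|\ell-V\|_\tau^2\lesssim V^2\Theta/L,\qquad P(\ell_\tau=2V)\lesssim L\Theta/d.\tag{A5}$$

Now consider
$$S_t=p_0^2-p_{t\wedge\tau}^2=\operatorname{tr}[m]_{t\wedge\tau}+|m_{t\wedge\tau}|^2.$$
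This is a nonnegative submartingale bounded by $R^2$. By (A1), $d\operatorname{tr}[m]\le4\lambda L(1+V\zeta^2)\,dt$, so $ES_1\le8\lambda L\Theta$. For $u\le t$, the submartingale property gives $E(S_t-S_u)^2\le ES_t^2-ES_u^2$. With $u=(t-\Delta)^+$, the right side integrates over $t\in[0,1]$ to at most $R^4\Delta$. Since $(p+\bar p)^2\ge2R^2$,
$$\|p-\bar p\|_\tau^2\le R^2\Delta,\qquad P(p_\tau^2=R^2/2)\lesssim L\Theta/d.\tag{A6}$$

Apply Itô's formula to $r^2$, using (A3), (A5) and (A6):
$$\kappa\|r\|_\tau^2\lesssim q^2+R^2\Delta+\frac{R^2}{V^2}\|\ell-V\|_\tau^2+\lambda V\|\zeta\|_\tau^2\lesssim\nu^2+V\Theta .$$
Substituting in (A4) gives $\Theta\lesssim1+\kappa\Theta/L^2\le1+L^{-1/4}\Theta$. As $L$ is large, $\Theta\lesssim1$. Since $V\le\nu^2$, we conclude that
$$\|r\|_\tau\lesssim\frac{\nu^2}{R\sqrt L}\le\frac{q^2}{R\sqrt L}+L^{-1/4},\qquad P(\tau<1)\lesssim\frac Ld+\|r\|_\tau .\tag{A7}$$

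**Step 4: the drift $g$ is nearly invisible.** Let $Y^\circ=\int g\,dt+W^\circ$, which equals $Y$ on $[0,\tau]$. By (G), there is a measure $P^\circ$ within $\|r\|_\tau/2$ of $P$ under which $(W^\circ,B,Z,\xi)$ is an $(\mathcal F_t)$-Brownian motion. We work under $P^\circ$ from now on. Since $\bar p^2+V^2\le R^2$ and $2k\ge L/2$, we have $E^\circ g_t^2\le2V$.

Let $(\mathcal H_t)$ be generated by $(Y^\circ,B,Z)$, and put $\hat g_t=E^\circ(g_t\mid\mathcal H_t)$. By Lévy's theorem, $(Y^\circ-\int\hat g\,dt,B,Z)$ is an $(\mathcal H_t)$-Brownian motion. By (G), it remains to bound $\int_0^1E^\circ\hat g_t^2\,dt$.

Fix $t$, put $t_0=(t-\Delta)^+$, and condition on $\mathcal F_{t_0}$. On $[t_0,t]$ the coefficients $\bar p$ and $k$ are then known. So $(g,Y^\circ)$ is a linear Gaussian system driven by $(W^\circ,\xi)$, and it is independent of the increments of $(B,Z)$.

Write $\tilde g_u$ and $V-\Gamma_u$ for the conditional mean and variance of $g_u$ given $\mathcal F_{t_0}\vee\mathcal H_u$. The Kalman–Bucy filter with correlated noises (Liptser and Shiryaev, 2001, Chapter 10) has gain $(V-\Gamma)-V=-\Gamma$. Because $2kV=\bar p^2+V^2$, its equations are
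$$d\tilde g=-k\tilde g\,du-\Gamma\,(dY^\circ-\tilde g\,du),\qquad\dot\Gamma=-(2k-\Gamma)\Gamma,$$
with $\tilde g_{t_0}=g_{t_0}$ and $\Gamma_{t_0}=V$. Here $dY^\circ-\tilde g\,du$ is a Brownian increment.

We have $0\le\Gamma\le V$ and $2k-\Gamma\ge\bar p^2/V\ge L/2$. Hence $\Gamma_u\le Ve^{-L(u-t_0)/2}$. Itô's formula for $\tilde g^2$ and Jensen's inequality now give
$$E^\circ\hat g_t^2\le E^\circ\tilde g_t^2\le e^{-L(t-t_0)/2}\big(E^\circ g_{t_0}^2+2V^2/L\big).$$
For $t\le\Delta$ we have $g_{t_0}=0$. Therefore
$$\int_0^1E^\circ\hat g_t^2\,dt\le\frac{4V^2}{L^2}+4Le^{-L^{1/4}/2}.$$
So the $P^\circ$-law of $(Y^\circ,B,Z)$ is within $C(R^2/L^2+L^{-1/4})$ of Wiener measure. Adding $\operatorname{TV}(P,P^\circ)$ and $P(\tau<1)$, both bounded by (A7), proves (4). ∎

### Proof of Theorem 1

Let $\sigma=b/b_K(\gamma)$. We may assume that $\sigma$ is below a small universal constant.

**Few predictors.** Suppose $K\le\sigma^{-9/10}$. Then $b\le3K\sigma\le3\sigma^{1/10}$. In $P_{\mu,\beta,\gamma}$, replace $\beta_1$ by zero in the conditional law of $y_t$ given the past. Keep the conditional law of $x_t$ given $y_t$ and the past unchanged. This defines a null law in $\mathcal P^G$. The Kullback–Leibler divergence of $P_{\mu,\beta,\gamma}$ from it is $\frac12\sum_t(b/T)^2(t-1)\le b^2/4$. Pinsker's inequality gives the claim.

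**Choice of parameters.** Now let $K>\sigma^{-9/10}$. By rotating predictors $2,\dots,K$, assume that only the first two coordinates of $\gamma$ can be nonzero. Put
$$h=(|\gamma|^2+K^{-1/3})^{1/2},\qquad H=h(h+\gamma_1).$$
Then $K^{-1/3}/2\le H\le4$. Choose
$$d=K-2,\qquad L=K\sqrt\sigma,\qquad R^2=\sigma KLH/2,\qquad D^0=-\sigma K(\gamma+he_1).$$
Let $\Lambda=-\gamma^\top D^0$, and let $\omega$ consist of the first two coordinates of $(I_K-\gamma\gamma^\top)^{1/2}D^0$. Direct calculation gives
$$D_1^0=-b,\qquad \Lambda=\sigma K(H-K^{-1/3}),\qquad q=\sigma K^{2/3},$$
and
$$\frac{|D^0|^2}{R^2}\le4\sqrt\sigma,\qquad\frac{R^2}{L^2}\le2\sqrt\sigma,\qquad\frac{q^2}{R\sqrt L}\le2\sigma,\qquad L^{-1/4}\le\sigma^{1/10}.$$
Since $|\Lambda|,|\omega|\le|D^0|$, Proposition 1 applies, and (4) is at most $C\sigma^{1/10}$. Define
$$X=\gamma Y+(I_K-\gamma\gamma^\top)^{1/2}(B^\top,Z^\top)^\top,\qquad D=D^0+(0,0,\theta^\top)^\top.$$
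Equation (3) becomes $dY=D^\top X\,dt+dW$, where $D_1=-b$.

**Passage to discrete time.** Generate data by
$$x_t=\sqrt T\,X_{t/T},\qquad y_t=\mu+x_{t-1}^\top\beta+\sqrt T\,(Y_{t/T}-Y_{(t-1)/T}).\tag{A8}$$
If $(Y,B,Z)$ were a Brownian motion, these data would have law $P_{\mu,\beta,\gamma}$. So their actual law is within $C\sigma^{1/10}$ of it.

Let $\bar X_u=X_{\lfloor Tu\rfloor/T}$ and $\Xi=\int_0^1(X-\bar X)(X-\bar X)^\top du$. Under Wiener measure, $\Xi$ has mean $I_K/(2T)$. It is a sum of $T$ independent matrices, each with expected squared Frobenius norm at most $K^2/T^4$. Under that measure, therefore,
$$E\|\Xi\|\le\frac1{2T}+\frac K{T^{3/2}}\le\frac2{K^2}.$$
Under $P$ we also have $E|D|^2\le2R^2\le4\sigma^{3/2}K^2$. Apply Markov's inequality to each factor at level $\sigma^{1/4}$, and use Proposition 1 for $\Xi$. With probability at least $1-C\sigma^{1/10}$,
$$\int_0^1\{D^\top(X-\bar X)\}^2du\le|D|^2\|\Xi\|\le8\sigma.\tag{A9}$$

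Let $\tilde W=W+\int D^\top(X-\bar X)\,du$, with the integrand set to zero once its squared integral reaches $9\sigma$. Let $\tilde Y=\int D^\top\bar X\,du+\tilde W$. On the event (A9), $\tilde Y=Y$. By (G), $\tilde W$ is a $(\mathcal G_t)$-Brownian motion under a measure $\tilde P$ within $2\sqrt\sigma$ of $P$.

Replacing $Y$ by $\tilde Y$ in (A8) gives
$$y_t=\mu+x_{t-1}^\top(\beta+D/T)+\sqrt T\,(\tilde W_{t/T}-\tilde W_{(t-1)/T}).$$
Under $\tilde P$, conditionally on $D$, this is a law in $\mathcal P^G$ with first slope zero. So $\phi$ rejects it with probability at most $\alpha$. Summing the three approximation errors proves the theorem. ∎

### Proof of Corollary 1

Fix an integer $M\ge2$ and let $T'=MT$. On a sample of length $T'$, let $\bar\phi$ be the average of
$$\phi\big((y_{j+t},\,x_{j+t}-x_j)_{t=1}^T\big),\qquad j=0,\dots,T'-T.$$
By invariance, $\bar\phi$ has the same power as $\phi$ under Assumption 2. We show that it has level $\alpha+1/M$ over $\mathcal P^G$.

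Take a null law in $\mathcal P^G$ for the long sample. By invariance, each term of $\bar\phi$ is one fixed function of the window $(u_{j+t},v_{j+t})_{t=1}^T$. Modify the innovations in two steps.

1. Replace $v_t$ by $v_t'=v_t1\{|v_t|\le H\}$.
2. Independently for each $t$, with probability $\varpi$, replace $v_t'$ by $G_t-(1-\varpi)\varpi^{-1}E(v_t'\mid\mathcal F_{t-1})$, where the $G_t$ are independent $N(0,I_K)$ vectors.

Together with $u_t$, the result is a martingale difference sequence. It has all moments, and its conditional covariance is at least $\varpi I_{K+1}$. It equals the original sequence with probability tending to one as $H\to\infty$ and $\varpi\to0$.

Concatenate independent copies of this block. After each copy, with probability $1/2$, insert one independent $N(0,I_{K+1})$ term. The process is regenerative, with bounded and aperiodic cycle lengths. Its stationary version is therefore strongly mixing, and with the same $(\mu,\beta)$ it defines a null law in $\mathcal P^A$.

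In that version, time 1 occupies any given position of a copy with probability $1/(T'+1/2)$, independently of the contents of the copy. Taking the limit in $H$ and $\varpi$ gives
$$\alpha\ge\frac{T'-T+1}{T'+1/2}\,E\bar\phi\ge(1-1/M)\,E\bar\phi .$$
So $\bar\phi$ has level $\alpha+1/M$. With $\sigma=b/b_K(\gamma)<1$, Theorem 1 bounds its power by $\alpha+1/M+C(M\sigma)^{1/10}$. Take $M=\lceil\sigma^{-1/11}\rceil$. ∎

### Proof of Theorem 2

**Part (i).** Dubins and Savage (1965) show that martingale differences $\xi_t$ with conditional variances $\varsigma_t^2$ satisfy
$$P\Big(\sum\xi_t\ge x+a\sum\varsigma_t^2\Big)\le\frac1{1+ax}\qquad(a,x>0).$$
At the true parameter, $w_t$ is $\mathcal F_{t-1}$-measurable. So $\xi_t=-w_tu_t$ has conditional mean zero and $\varsigma_t^2\le w_t^2$; we truncate $w_t$ and pass to the limit if integrability fails. Taking $x=1/(a\alpha)$ gives the result.

**Part (ii).** Constants may now depend on $\alpha$, $\varepsilon$ and $J$.

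*The pilot fit.* In orthonormal coordinates on $\mathcal S$, the pilot regressors form a standard Gaussian random walk in $\mathbb R^J$. The inner product of the demeaned regressors with the errors has expected norm $O(T)$. By Lemma 2, with probability at least $1-\varepsilon/4$ their Gram matrix is at least $cT^2I_J$. Put
$$\pi_t=\hat u_t-u_t=\mu-\hat\mu+x_{t-1}^\top(\beta-\hat\beta).$$
Then $\pi_{T_0+1}$ equals minus the first-half mean of $u_t$, plus $(\beta-\hat\beta)^\top$ times the deviation of $x_{T_0}$ from the first-half mean of the regressors. Only the $\mathcal S$-component of that deviation enters. Hence, with probability at least $1-\varepsilon/2$,
$$T|\hat\beta-\beta|+\sqrt T\,|\pi_{T_0+1}|\le C.\tag{A10}$$
Condition on a first half satisfying (A10). All sums below run over $T_0<t\le T$.

*Moments.* Let $\kappa=K^{4/3}$. By (A10), $E\pi_t^2\lesssim1/T$. Since $\chi_t=\sum_{j\le t}\rho_z^{t-j}(u_j+\pi_j)$,
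$$E\chi_t^2\lesssim T/\kappa,\qquad E\sum\eta_t^2\lesssim\kappa,\qquad E\Big|\sum\eta_t\hat u_t\Big|\lesssim\sqrt\kappa=K^{2/3}.\tag{A11}$$
For the last bound, $\sum\eta_tu_t$ is a martingale, and Cauchy–Schwarz applies to $\sum\eta_t\pi_t$.

Let $\bar x=n^{-1}\sum x_{t-1}$ and
$$\Upsilon=n^{-1}\Big\{\sum(\chi_tv_t-\gamma)-\chi_T(x_T-\bar x)\Big\}.$$
The variable $\chi_t-u_t$ is $\mathcal F_{t-1}$-measurable. So the $\chi_tv_t-\gamma$ are martingale differences, with expected squared norm $O(KT/\kappa)$. Also $E|x_T-\bar x|^2\le KT$. Thus
$$E|\Upsilon|\lesssim\sqrt{K/\kappa}=K^{-1/6}.\tag{A12}$$

*A lower bound on $Q$.* For any candidate, put $D=n(\beta^0-\hat\beta)$ and $\bar f=n^{-1}\sum f_t$. The candidate's residual is $\hat u_t-f_t$, and $a\le1/4$. Therefore
$$Q\ge\tfrac12\sum f_t^2-\sum f_t(\chi_t-\chi_{t-1})-\sum\eta_t\hat u_t-2a\sum\eta_t^2 .$$
We have $f_{t+1}-f_t=v_t^\top D/n$ and $f_{T+1}=\bar f+(x_T-\bar x)^\top D/n$. Summation by parts gives
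$$\sum f_t(\chi_t-\chi_{t-1})=\bar f\chi_T-D^\top(\gamma+\Upsilon).$$
Moreover $|\bar f\chi_T|\le\frac14\sum f_t^2+\chi_T^2/n$.

Apply Markov's inequality to (A11) and (A12), and Lemma 2 with $k$ a large multiple of $K$. With conditional probability at least $1-\varepsilon/2$, simultaneously for all candidates,
$$Q\ge\frac{|D|^2}{CK}+\gamma^\top D-CK^{-1/6}|D|-CK^{2/3}\ge\frac{|D|^2}{C_1K}+\gamma^\top D-C_2K^{2/3}.$$

*Conclusion.* The critical value is $4K^{2/3}/\alpha$. After enlarging $C_1$, every point of $\mathcal C$ therefore satisfies $|D|^2+C_1K\gamma^\top D\le C_1^2K^{5/3}/4$. Equivalently,
$$\Big|D+\frac{C_1K}2\gamma\Big|\le\frac{C_1K}2\sqrt{|\gamma|^2+K^{-1/3}} .$$
The first coordinate gives $-C_1b_K(\gamma)/2\le D_1\le C_1b_K(-\gamma)/2$. Finally, $b_K(\pm\gamma)\ge K^{2/3}/3\ge1/3$, so the pilot error in (A10) can be absorbed into the constant. ∎

### Proof of Corollary 2

Part (i) follows from Theorem 1, and from Theorem 2 with $\mathcal S$ spanned by $\beta$.

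For part (ii), consider the test that rejects when the interval excludes $\beta_1^0=\beta_1-cb_K(\gamma)/T$. Subtract $\beta_1^0x_{1,t-1}$ from $y_t$ and apply Theorem 1. For small $c$, the interval contains $\beta_1^0$ with probability at least $1-\alpha-\varepsilon/2$. Changing the sign of the first predictor gives the same conclusion for $\beta_1+cb_K(-\gamma)/T$. The distance between the two points is
$$\frac cT\{b_K(\gamma)+b_K(-\gamma)\}=\frac{2c}T\sqrt{K^2|\gamma|^2+K^{5/3}},$$
which is at least $c(K|\gamma|+K^{5/6})/T$.

For the upper bound, project $\mathcal C$ on its first slope coordinate, using a one-dimensional $\mathcal S$ that contains $\beta$, and apply Theorem 2. ∎
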